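# Nonnegative Random Features: A Curvature Law and the Peaked Regime of Bernstein–Schur Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative query and key features guarantee that linear attention returns a convex combination of the values. We determine which dot-product kernels have such features at a cost independent of the dimension, and what that cost is. A kernel $\kappa(x^\top w)$ on the sphere has unbiased nonnegative features with dimension-free relative variance if and only if $\kappa$ is positive on $[-1,1]$ and has an absolutely convergent power series. The main obstruction is log-concavity: the relative second moment at $x^\top w=s$ is at least $\exp\bigl(-\tfrac12(1-|s|)^2(\log\kappa)''(s)\bigr)$. A matching construction shows that an explicit functional of $\log\kappa$ determines the optimal feature count for every such kernel, up to constants in the exponent and a factor of three in accuracy. At sharpness $\beta$, sigmoid, softplus and second-order Taylor attention need $e^{\Theta(\beta^2)}$ nonnegative features, against $e^{\Theta(\beta)}$ for softmax. We also settle the peaked regime of the yat kernel $(x^\top w+b)^2/(\|x-w\|^2+\varepsilon)$ on a ball of radius $R$. For $b\ge R^2$, four Gaussian projections give an unbiased nonnegative estimator whose second moment is optimal up to a constant. For $b<R^2$, every such estimator has second moment exponential in the dimension.

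## 1 Introduction

Random features replace an $N\times N$ kernel matrix by a product of two thin matrices. In attention, this makes the cost linear in the sequence length (Katharopoulos et al., 2020). Attention then divides each row by its sum, and a signed estimate of that sum can vanish. This is why Choromanski et al. (2021) introduced the positive FAVOR$^+$ features for softmax.

For signed features, classical theorems say which kernels can be linearized. Bochner's theorem covers shift-invariant kernels (Rahimi and Recht, 2007), and Schoenberg's covers dot-product kernels (Schoenberg, 1942; Kar and Karnick, 2012). Work on nonnegative features has proceeded one kernel at a time. Likhosherstov et al. (2022) reduce the variance of FAVOR$^+$, and a recent preprint determines the exponential minimax order of unbiased softmax features (arXiv:2612.18631). Luna et al. (2026) give approximate positive features for spherical yat attention.

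Bernstein–Schur kernels show where these tools stop. They are products of a finite-feature modulation and a completely monotone radial factor (Bouhsine, 2026). The main example is the yat kernel
$$
k_b(x,w)=\frac{(x^\top w+b)^2}{\|x-w\|^2+\varepsilon},\qquad b\ge0,\ \varepsilon>0. \tag{1}
$$
Its radial factor is a mixture of Gaussians, and each Gaussian has FAVOR$^+$ features. Bouhsine shows that the mixed estimator nevertheless has infinite variance whenever $x^\top w\ge\varepsilon/8$, and asks for a finite-variance replacement in this peaked regime. Behind that problem is a general one: which kernels have nonnegative features, and how many are needed?

We answer both questions, allowing different maps for queries and keys. A nonnegative feature can be read as a probability density on the inputs. The curvature of $\log\kappa$ is then a function of the means and covariances of two such densities, and their entropy controls it. In the other direction, a short binary code of the inputs can reproduce any profile whose logarithm does not bend downward too quickly.

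The closest earlier work lies outside random features. Aumüller et al. (2018) study asymmetric hashing with prescribed collision probabilities, and Charikar and Siminelakis (2019) use it to sum log-convex dot-product kernels. Our curvature inequality is related to the correlation inequalities behind gap-Hamming lower bounds (Chakrabarti and Regev, 2012; Vidick, 2012; Hadar et al., 2019). Its first-derivative half is the classical level-one inequality. Exponential nonnegative rank for a squared inner product is known from extension complexity (Fiorini et al., 2015). What is new here is the pointwise bound for arbitrary profiles, its converse, and the optimal estimator for (1).

**Contributions.**

1. **A curvature inequality** (Theorem 4.1). The variance of nonnegative features is exponential in the log-concavity of the kernel.
2. **An existence theorem** (Theorem 4.2). We characterize the dot-product kernels with unbiased nonnegative features of dimension-free relative variance.
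3. **A cost law for every profile** (Theorem 4.3). It yields a dichotomy between log-convex attention activations and all others (Corollary 4.4).
4. **The peaked regime** (Theorems 4.5 and 4.6). The yat kernel has a sharp threshold at $b=R^2$. Every completely monotone radial factor has unbiased nonnegative features with variance polynomial in its dynamic range.

Section 2 defines the cost, Section 3 gives the constructions, and Section 4 states the guarantees. Sections 5–6 discuss their scope. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. A *profile* is a continuous function $\kappa:[-1,1]\to[0,\infty)$ that is not identically zero. It defines the kernel $\kappa(x^\top w)$ on every unit sphere, and we do not assume positive definiteness. Two functions are *within a factor $A$* if each is at most $A$ times the other. We write $r=\|x-w\|^2$.

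### 2.2 Nonnegative features and their cost

A *pair* consists of two jointly measurable random functions $\phi,\psi\ge0$, drawn together and independently of the data. Its estimate is $\hat k(x,w)=\phi(x)\psi(w)$. Multiplying independent pairs multiplies their means and their second moments. Selecting a pair at random averages both.

**Definition 2.1.** For $A\ge1$, let $V_A(\kappa)$ be the infimum of the numbers $V$ such that, in every dimension, some pair satisfies
$$
A^{-1}\kappa(x^\top w)\le\mathbb E\hat k(x,w)\le A\,\kappa(x^\top w),\qquad \mathbb E\hat k(x,w)^2\le V\kappa(x^\top w)^2
$$
for all unit vectors $x,w$. The case $A=1$ is exact unbiasedness.

This quantity is a feature count. Averaging $D$ copies gives relative variance at most $V/D$. For $A=1$, each normalized attention row then has expected $\ell_1$ error at most $2\sqrt{V/D}$, at any sequence length.

Conversely, take random maps $\Phi,\Psi$ into $\mathbb R_+^D$, with arbitrarily dependent coordinates and $\mathbb E(\Phi^\top\Psi)^2\le B\kappa^2$. Selecting a uniform coordinate and multiplying by $D$ gives a pair with the same mean and $V\le BD$. Our lower bounds therefore also cover coupled sampling schemes.

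## 3 Constructing the Nonnegative Feature

Steps 1–3 build the estimator for (1) on the ball $\|x\|\le R$. Step 4 gives the device used for general kernels.

### 3.1 Step 1: A linear factor

For $\|x\|^2,\|w\|^2\le b$, define the unit vectors
$$
\bar x=b^{-1/2}\bigl(x,\sqrt{b-\|x\|^2},0\bigr),\qquad \bar w=b^{-1/2}\bigl(w,0,\sqrt{b-\|w\|^2}\bigr).
$$

**Proposition 3.1.** For a standard Gaussian vector $g$, the pair $\phi(x)=\sqrt{8\pi}\,(g^\top\bar x)_+$, $\psi(w)=\mathbf 1\{g^\top\bar w>0\}$ has mean $1+x^\top w/b$ and second moment at most $4\pi$.

*Proof.* Put $u=g^\top\bar x$ and $v=g^\top\bar w$, so that $u_+\mathbf 1\{v>0\}=\frac14(|u|+u)(1+\operatorname{sgn}v)$ almost surely. The odd terms have mean zero. The others have means $\mathbb E|u|=\sqrt{2/\pi}$ and $\mathbb E[u\operatorname{sgn}v]=\sqrt{2/\pi}\,\bar x^\top\bar w$. Finally, $\mathbb Eu_+^2=\frac12$. ∎

The same identity underlies the simulation of quantum correlations by Degorre et al. (2007). Replacing $w$ by $-w$ gives $1-x^\top w/b$.

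### 3.2 Step 2: Localizing the radial factor

We project to the plane and place a bump at a random center. Low-dimensional projections were used for density evaluation with such kernels by Backurs et al. (2018). Let $G\in\mathbb R^{2\times d}$ be standard Gaussian, set $\rho^2=2R^2+\varepsilon/4$, and draw $y\sim\mathcal N(0,\rho^2I_2)$. Define
$$
\zeta(x)=\frac{2\rho}{\sqrt\varepsilon}\exp\Bigl(\frac{\|y\|^2}{4\rho^2}-\frac{\|Gx-y\|^2}{\varepsilon}\Bigr).
$$

**Proposition 3.2.** For $\|x\|,\|w\|\le R$,
$$
\mathbb E[\zeta(x)\zeta(w)]=\frac{\varepsilon}{\varepsilon+r},\qquad \mathbb E[\zeta(x)^2\zeta(w)^2]\le\frac{\varepsilon+8R^2}{\varepsilon+2r}.
$$

*Proof.* Integrating $\zeta(x)\zeta(w)$ over $y$ gives $e^{-\|G(x-w)\|^2/2\varepsilon}$, whose mean is $(1+r/\varepsilon)^{-1}$. Completing the square in the second moment gives
$$
\frac{2\rho^2}{\varepsilon}\,\mathbb E\Bigl[e^{-\|G(x-w)\|^2/\varepsilon}\,e^{\|Y\|^2/2\rho^2}\Bigr],\qquad Y\mid G\sim\mathcal N\bigl(G(x+w)/2,\ \varepsilon I_2/8\bigr).
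$$
The first exponential has mean $(1+2r/\varepsilon)^{-1}$. Tilting by it leaves the rows of $G$ independent and centered Gaussian, with covariance at most $I$. Each coordinate of $Y$ then has variance at most $R^2+\varepsilon/8=\rho^2/2$. So the second exponential has tilted mean at most $2$. ∎

### 3.3 Step 3: The estimator

For $b\ge R^2$, draw $g_1,g_2,G,y$ independently and set
$$
\phi(x)=\frac{8\pi b^2}{\varepsilon}(g_1^\top\bar x)_+(g_2^\top\bar x)_+\,\zeta(x),\qquad \psi(w)=\mathbf 1\{g_1^\top\bar w>0,\ g_2^\top\bar w>0\}\,\zeta(w).
$$
Each map takes $O(d)$ time. The two propositions give
$$
\mathbb E\hat k=k_b,\qquad \mathbb E\hat k^2\le16\pi^2\,\frac{b^4}{\varepsilon^2}\cdot\frac{\varepsilon+8R^2}{\varepsilon+2r}. \tag{2}
$$

**Remark 3.3 (One map for both arguments).** The function $\chi(x)=b+\sqrt{2b}\,g^\top x+\bigl((g^\top x)^2-\|x\|^2\bigr)/\sqrt2$ satisfies $\mathbb E[\chi(x)\chi(w)]=(x^\top w+b)^2$. Minimizing over $g^\top x$ shows that $\chi\ge0$ on the ball when $b\ge(1+\sqrt2)R^2$. In that range, $\phi=\psi=\varepsilon^{-1/2}\chi\zeta$ satisfies (2) with a different constant.

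### 3.4 Step 4: Guessing a binary code

**Lemma 3.4.** Let $a(x),a'(w)\in\{\pm1\}^K$ be random codes, and let $F=F(a(x),a'(w))\ge0$. Some pair has mean $\mathbb EF$ and second moment $2^K\mathbb EF^2$.

*Proof.* Draw $\xi$ uniformly from $\{\pm1\}^K$. Set $\phi(x)=2^K\mathbf 1\{a(x)=\xi\}$ and $\psi(w)=F(\xi,a'(w))$. ∎

This is the standard passage from communication to nonnegative factorization (Yannakakis, 1991). With independent bits, it reduces our task to nonnegative estimation from coin flips, as in a Bernoulli factory (Keane and O'Brien, 1994). Most of our bits are quantized Fourier features (Raginsky and Lazebnik, 2009).

## 4 Approximation Guarantees

### 4.1 Variance and curvature

**Theorem 4.1 (Curvature inequality).** Let $\kappa$ be a profile and let $M$ be continuous on $[-1,1]$. Suppose that in every dimension some pair has mean within a factor $A$ of $\kappa(x^\top w)$ and second moment at most $M(x^\top w)$. Then there is a profile $\tilde\kappa(s)=\sum_na_ns^n$ within a factor $A$ of $\kappa$, with $\sum_n|a_n|\le\sqrt{M(0)}$, such that
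$$
\log\frac{M(s)}{\tilde\kappa(s)^2}\ \ge\ \max\Bigl\{(1-|s|)\,\bigl|(\log\tilde\kappa)'(s)\bigr|,\ \ -\tfrac12(1-|s|)^2(\log\tilde\kappa)''(s)\Bigr\} \tag{3}
$$
whenever $|s|<1$ and $\tilde\kappa(s)>0$. For unbiased pairs, $\tilde\kappa=\kappa$.

Only downward curvature enters. For example, $\log\cosh(\beta s)$ has upward curvature $\beta^2$ at zero, yet $\cosh(\beta s)$ is an average of two softmax kernels and costs $e^{O(\beta)}$.

### 4.2 Which kernels have nonnegative features, and at what cost

**Theorem 4.2 (Existence).** A profile has $V_1(\kappa)<\infty$ if and only if $\kappa>0$ on $[-1,1]$ and $\kappa(s)=\sum_na_ns^n$ with $\sum_n|a_n|<\infty$.

Schoenberg's theorem restricts the signs of the coefficients $a_n$. Here those signs are free, and the restriction falls on the values of $\kappa$.

To measure the cost, use the coordinate $z=\operatorname{artanh}(x^\top w)=\log(\|x+w\|/\|x-w\|)$ and put $\ell(z)=\log\kappa(\tanh z)$. Define
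$$
\mathcal C(\kappa)=\max\Bigl\{1,\ \ \sup(-\ell''),\ \ \sup|\ell'|,\ \ \sup_{z\in\mathbb R,\ 0\le t\le1}\bigl[\ell(z)-\ell(tz)\bigr],\ \ \log\int_{\mathbb R}|\ell'|\Bigr\},
$$
with $\mathcal C(\kappa)=\infty$ unless $\ell\in C^2(\mathbb R)$. We call the last four entries the *curvature*, *slope*, *rise* and *variation* terms. Let $\mathcal C_A(\kappa)$ be the infimum of $\mathcal C(\tilde\kappa)$ over profiles $\tilde\kappa$ within a factor $A$ of $\kappa$.

**Theorem 4.3 (Curvature law).** For every profile and every $A\ge1$,
$$
V_A(\kappa)\ \ge\ \frac{e^{c\,\mathcal C_A(\kappa)}}{2A^2},\qquad V_{3A}(\kappa)\ \le\ A^2e^{C\,\mathcal C_A(\kappa)}.
$$
If $\mathcal C(\kappa)\le\Lambda$ and $|\ell''|\le\Lambda$, then also $V_{1+\tau}(\kappa)\le e^{C_\tau\Lambda}$ for each $\tau>0$, where $C_\tau$ depends only on $\tau$.

Thus an optimization over all feature maps in all dimensions reduces to a calculation with one function of one variable.

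**Corollary 4.4 (Attention activations).** Let $\sigma>0$, and let $\log\sigma\in C^2(\mathbb R)$ have bounded first and second derivatives. Put $\kappa_\beta(s)=\sigma(\beta s)$ and let $\beta\to\infty$.

(a) If $\log\sigma$ is convex, then $V_3(\kappa_\beta)=e^{O(\beta)}$.

(b) Otherwise, $V_{1+\tau}(\kappa_\beta)=e^{\Theta(\beta^2)}$ for every sufficiently small fixed $\tau>0$.

**Table 1.** Optimal nonnegative feature counts for small fixed $\tau$ and large $\beta$.

| Kernel | Profile | Deciding term | $V_{1+\tau}$ |
|---|---|---|---|
| Inverse quadratic | $(1+\beta(1-s))^{-1}$ | rise | $\Theta(\beta^2)$ |
| Softmax | $e^{\beta s}$ | slope, rise | $e^{\Theta(\beta)}$ |
| Sigmoid | $(1+e^{-\beta s})^{-1}$ | curvature | $e^{\Theta(\beta^2)}$ |
| Softplus | $\log(1+e^{\beta s})$ | curvature | $e^{\Theta(\beta^2)}$ |
| Second-order Taylor | $1+\beta s+\beta^2s^2/2$ | curvature | $e^{\Theta(\beta^2)}$ |

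The first row follows from Proposition 3.2 and the bound $\tilde\kappa(1)\le\sqrt{M(0)}$ in Theorem 4.1. The last row shows that truncating the exponential series, which makes signed features cheap, makes nonnegative features more expensive.

### 4.3 The peaked regime

Let $\mathcal M$ be the infimum of $\sup_{x,w}\mathbb E\hat k(x,w)^2$ over unbiased pairs for $k_b$ on the ball of radius $R$ in $\mathbb R^d$.

**Theorem 4.5 (Sharp threshold for the yat kernel).** Let $\varepsilon>0$.

(a) If $b\ge R^2$ and $d\ge4$, then
$$
\frac{(R^2+b)^4}{\varepsilon^2}\Bigl(1+\frac{R^2}{\varepsilon}\Bigr)\ \le\ \mathcal M\ \le\ 16\pi^2\,\frac{b^4}{\varepsilon^2}\Bigl(1+\frac{8R^2}{\varepsilon}\Bigr).
$$

(b) If $b<R^2$ and $d\ge C$, then $\mathcal M\ge e^{cd}(R^2-b)^4/(R^2+\varepsilon)^2$. The same bound holds for pairs whose mean is only within a factor $2$ of $k_b$.

For $b\ge2R^2$, equation (2) gives relative second moment $O((1+R^2/\varepsilon)^2)$. This order is optimal in high dimension, because $V_1\ge(\kappa(1)/\kappa(0))^2$. The proof of that inequality does not use nonnegativity, so even a signed pair cannot do better.

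**Theorem 4.6 (The Bernstein–Schur class).** Let $f(r)=\int e^{-tr}\,d\nu(t)$ for a probability measure $\nu$ on $[0,\infty)$. Work on balls of radius $R$, and put $\Gamma=1/f(4R^2)$.

(a) The best dimension-free second-moment bound for unbiased pairs for $f(\|x-w\|^2)$ lies between $\Gamma^{1/2}$ and $(2\Gamma)^C$.

(b) Let $P$ be a nonzero polynomial. The kernel $P(x^\top w)f(\|x-w\|^2)$ has unbiased pairs with a dimension-free second-moment bound if and only if $P>0$ on $(-R^2,R^2)$.

The tail of the mixing measure $\nu$ is therefore never an obstruction. For a nonnegative polynomial modulation, the only obstruction is an interior zero.

## 5 Discussion

Apart from Proposition 3.2 and Remark 3.3, the constructions use different maps for queries and keys. This suits attention, but it does not give a symmetric Gram estimate. The lower bounds apply to symmetric features as a special case.

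The estimator of Step 3 is explicit. The general constructions have large constants in their exponents and serve to identify the optimal order. We have not evaluated any of them in trained models.

Two questions remain open. The first is to characterize the cost at accuracy $1+\tau$ when $\ell$ has large upward curvature, where our upper bound loses a factor of three. The second is to find the threshold in $b$ for a single shared map, which lies between $R^2$ and $(1+\sqrt2)R^2$.

## 6 Conclusion

A positive dot-product kernel has unbiased nonnegative features of dimension-free variance exactly when its power series converges absolutely. The curvature, slope, rise and variation of its logarithm determine how many features are needed to approximate it. For the yat kernel, the peak costs a factor $1+R^2/\varepsilon$ in the second moment, while an interior zero of the numerator costs a factor exponential in the dimension.

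## Appendix A: Proofs of the Approximation Guarantees

### A.1 Gaussian inputs

In this subsection, $(\phi,\psi)$ is a pair on $\mathbb R^d$. The vectors $g,g'$ are jointly Gaussian and independent of the pair, each standard, with $\mathbb E[gg'^\top]=sI$. Write
$$
\kappa(s)=\mathbb E[\phi(g)\psi(g')],\qquad M(s)=\mathbb E[\phi(g)^2\psi(g')^2],
$$
and assume that $M$ is bounded. We treat $s\ge0$. Replacing $\psi$ by $\psi(-\,\cdot)$ covers $s\le0$.

**Lemma A.1.** Let $0\le s<1$.

(a) For $|u|\le1$, we have $\kappa(s+(1-s)u)=\sum_nc_nu^n$ with $\sum_n|c_n|\le\sqrt{M(s)}$.

(b) If $\kappa(s)>0$, then (3) holds for $\kappa$ and $M$.

*Proof.* Write $g=\sqrt s\,h+\sqrt{1-s}\,a$ and $g'=\sqrt s\,h+\sqrt{1-s}\,a'$, where $a,a'$ have correlation $u$ and $h$ is independent of both. Then $g,g'$ have correlation $s+(1-s)u$.

Condition on $h$ and on the pair, and let $\phi_h(a),\psi_h(a')$ be the resulting functions. Norms below refer to the standard Gaussian measure $\gamma$. Outcomes where either function vanishes almost everywhere contribute nothing, and we omit them. Put $M_h=\|\phi_h\|_2^2\|\psi_h\|_2^2$, so that $\mathbb EM_h=M(s)$.

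By Mehler's formula, the conditional mean is $\sum_nu^n\langle\phi_h^{[n]},\psi_h^{[n]}\rangle$, where $[n]$ denotes the Hermite component of degree $n$. The absolute values of the coefficients sum to at most $\sqrt{M_h}$. Taking expectations proves (a).

*Derivatives.* Let $\mu,\mu'$ be the probability measures proportional to $\phi_h\gamma$ and $\psi_h\gamma$. Denote their means by $v,v'$ and their covariances by $I+S,I+S'$. Put $W=\|\phi_h\|_1\|\psi_h\|_1/\kappa(s)$, so that $\mathbb EW=1$. The Hermite terms of degrees one and two give
$$
(1-s)\frac{\kappa'}{\kappa}=\mathbb E[W\,v^\top v'],\qquad (1-s)^2\frac{\kappa''}{\kappa}=\mathbb E\bigl[W\operatorname{tr}\bigl((vv^\top+S)(v'v'^\top+S')\bigr)\bigr].
$$
Subtract the square of the first identity from the second. Jensen's inequality and $S,S'\succeq-I$ give
$$
-(1-s)^2(\log\kappa)''\le\mathbb E\bigl[W\bigl(\|v\|^2+\|v'\|^2-\operatorname{tr}(SS')\bigr)\bigr].
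$$

*Entropy.* Set $J(\lambda)=\lambda-\log(1+\lambda)\ge0$. Applying $\log t\le t-1$ at $t=(1+\lambda)(1+\lambda')$ gives $-\lambda\lambda'\le J(\lambda)+J(\lambda')$. The squared inner products between eigenvectors of $S$ and $S'$ form a doubly stochastic matrix. Therefore
$$
-\operatorname{tr}(SS')\le\operatorname{tr}J(S)+\operatorname{tr}J(S').
$$
Gaussians maximize entropy at a given covariance, so $2\,\mathrm{KL}(\mu\|\gamma)\ge\|v\|^2+\operatorname{tr}J(S)$, and likewise for $\mu'$. Also $2|v^\top v'|\le\|v\|^2+\|v'\|^2$. Both terms on the right of (3) are thus at most
$$
\mathbb E\bigl[W\bigl(\mathrm{KL}(\mu\|\gamma)+\mathrm{KL}(\mu'\|\gamma)\bigr)\bigr].
$$

*Second moment.* Jensen's inequality gives $\mathrm{KL}(\mu\|\gamma)\le\log(\|\phi_h\|_2^2/\|\phi_h\|_1^2)$. The last display is therefore at most
$$
\mathbb E\Bigl[W\log\frac{M_h}{W\kappa(s)^2}\Bigr]-\mathbb E[W\log W]\le\log\frac{M(s)}{\kappa(s)^2},
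$$
by Jensen's inequality again and $\mathbb E[W\log W]\ge0$. ∎

The next lemma limits how many orders of magnitude one pair can resolve.

**Lemma A.2.** Let $V\ge1$ and $L=2+\log(16V)$. Suppose $s_1,\dots,s_n\in[0,1)$ satisfy $\kappa(s_t)>0$ and $M(s_t)\le V\kappa(s_t)^2$, and that the values $\log\kappa(s_t)$ are pairwise more than $L$ apart. Then $\sqrt n\le128V^2(L+1)$.

*Proof.* At correlation $s_t$, put $Y=\phi(g)\psi(g')/\kappa(s_t)$. Each of the events $Y<1/4$ and $Y>4V$ contributes at most $1/4$ to $\mathbb EY=1$. By Cauchy–Schwarz, $\mathbb P(1/4\le Y\le4V)\ge1/(4V)$. On this event, $\lfloor\log\phi(g)\rfloor+\lfloor\log\psi(g')\rfloor$ lies in
$$
Q_t=\log\kappa(s_t)+\bigl(-2-\log4,\ \log(4V)\bigr].
$$
These intervals are disjoint and have length $L$.

Let $B$ be a Brownian motion in $\mathbb R^d$, and let $\mathcal F_s$ be generated by the pair and by $B$ up to time $s$. Define the martingales $p_s(i)=\mathbb P(\lfloor\log\phi(B_1)\rfloor=i\mid\mathcal F_s)$, and define $q_s(j)$ in the same way from $\psi$. Two independent continuations of $B$ after time $s$ have endpoints with correlation $s$. Hence
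$$
\mathbb E\sum_{i+j\in Q_t}p_{s_t}(i)\,q_{s_t}(j)\ge\frac1{4V}.
$$

Put $\eta=1/(16V(L+1))$ and $\mathcal I=\{i:\max_tp_{s_t}(i)\ge\eta\}$, and define $\mathcal J$ similarly from $q$. Doob's maximal inequality gives $\mathbb E|\mathcal I|,\mathbb E|\mathcal J|\le1/\eta$.

The terms with $i\notin\mathcal I$ or $j\notin\mathcal J$ sum to at most $2(L+1)\eta=1/(8V)$, and the whole sum is at most one. So $\mathcal I+\mathcal J$ meets each $Q_t$ with probability at least $1/(8V)$. The number of intervals it meets is at most
$$
\min(n,|\mathcal I||\mathcal J|)\le\sqrt n\,(|\mathcal I|+|\mathcal J|)/2.
$$
Taking expectations gives $n/(8V)\le\sqrt n/\eta$. ∎

### A.2 Proof of Theorem 4.1

Evaluate the pair in dimension $d$ at $g/\|g\|$ and $g'/\|g'\|$. Let $\kappa_d,M_d$ be the resulting Gaussian moments. The inner product of these unit vectors tends to $s$ in probability. Thus $\limsup_dM_d(s)\le M(s)$, and every limit point of $\kappa_d(s)$ is within a factor $A$ of $\kappa(s)$.

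By Lemma A.1(a) at $s=0$, the Taylor coefficients of $\kappa_d$ have $\ell_1$ norm at most $\sqrt{M_d(0)}$. Along a subsequence they converge coordinatewise to a sequence $(a_n)$ with $\sum|a_n|\le\sqrt{M(0)}$. Then $\kappa_d$ converges to $\tilde\kappa=\sum a_ns^n$, with all derivatives, locally uniformly on $(-1,1)$. Lemma A.1(b) passes to the limit. The comparison with $\kappa$ extends to $\pm1$ by continuity. ∎

Lemma A.1(a) and Fatou's lemma also give
$$
\tilde\kappa(s)+\int_s^1|\tilde\kappa'|\le\sqrt{M(s)},\qquad0\le s<1. \tag{4}
$$

### A.3 The lower bound in Theorem 4.3

Take $V>V_A(\kappa)$ and put $U=A^2V\ge1$. Apply Theorem 4.1 with $M=V\kappa^2\le U\tilde\kappa^2$. We show that $\mathcal C(\tilde\kappa)\le C\log(2U)$. By reflection it suffices to consider $s\ge0$. Here $\ell(z)=\log\tilde\kappa(\tanh z)$.

*Positivity.* Since $0<\sum|a_n|\le\sqrt U\,\tilde\kappa(0)$, we have $\tilde\kappa(0)>0$. At finitely many points where $\tilde\kappa>0$, the bound $M_d\le2U\kappa_d^2$ holds far along the subsequence. Lemma A.2 and the intermediate value theorem therefore confine $\log\tilde\kappa$ to an interval of length $(2U)^C$. In particular, $\tilde\kappa>0$ on $[0,1]$.

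*Slope and curvature.* Since $ds/dz=1-s^2\le2(1-s)$, inequality (3) and the chain rule give $|\ell'|\le2\log U$ and $-\ell''\le12\log U$.

*Rise.* By (4), $\tilde\kappa(s')\le\sqrt U\,\tilde\kappa(s)$ for $0\le s\le s'\le1$.

*Variation.* Put $T(s)=\tilde\kappa(1)+\int_s^1|\tilde\kappa'|$. By (4), $T\le2\sqrt U\,\tilde\kappa$. Hence
$$
\int_0^1\frac{|\tilde\kappa'|}{\tilde\kappa}\le2\sqrt U\log\frac{T(0)}{T(1)}\le2\sqrt U\log\frac{2\sqrt U\,\tilde\kappa(0)}{\tilde\kappa(1)}\le(2U)^C.\qquad∎
$$

### A.4 The upper bounds in Theorem 4.3

Assume $\mathcal C(\kappa)\le\Lambda$. We prove $V_3(\kappa)\le e^{C\Lambda}$ together with the refinement for $1+\tau$. The bound for general $A$ follows by applying this to a nearby profile. We construct a nonnegative function of $O(\Lambda)$ code bits and then use Lemma 3.4.

**Bits.** For an integer $m\ge0$, a bit of level $m$ is $\operatorname{sgn}\cos(e^mg^\top x+\vartheta)$, with $g$ standard Gaussian and $\vartheta$ a uniform phase. By the Fourier series of the square wave, the bits of $x$ and $w$ disagree with probability $p_m(z)=\mathsf p(e^m\|x-w\|)$, where
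$$
\mathsf p(t)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-j^2t^2/2}}{j^2},\qquad e^m\|x-w\|=\frac2{\sqrt{e^{-2m}+e^{2(z-m)}}}.
$$
A phase shift $u$ changes a bit with probability at most $|u|/\pi$, so $\mathsf p(t)\le t/2$. Thus $p_m$ is decreasing and $p_m(z)\le e^{m-z}$. By compactness, uniformly in $m$ and for $|z-m|\le2$,
$$
c\le p_m\le\tfrac12,\qquad c\le-p_m'\le C,\qquad|p_m''|\le C. \tag{5}
$$
For an interval $I$, let $I^+$ be its open $\frac12$-neighborhood.

**Lemma A.3 (One unit interval).** Let $I=[m,m+1]$ with $m\ge0$. There is a function $F_I$ of $K_1=O(\Lambda)$ bits with
$$
0\le F_I\le e^{O(\Lambda)+\ell(m)},\qquad0.35\le e^{-\ell(z)}\,\mathbb EF_I\le2.3\quad(z\in I^+).
$$
If $|\ell''|\le\Lambda$, the last two bounds can be replaced by $1\pm\eta$, with constants depending on $\eta$.

*Proof.* On $[m-1,m+2]$, use the coordinate $\theta=\log(p_m/(1-p_m))$. By (5), $|\ell_\theta|\le C\Lambda$ and $\ell_{\theta\theta}\ge-C\Lambda$. If $K_1/\Lambda$ is a large enough constant, the function
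$$
H(\theta)=\ell+K_1\log(1+e^\theta)
$$
satisfies $0<H'<K_1$ and $H''\ge cK_1$.

Let $N$ count the disagreements among $K_1$ independent bits of level $m$, and take $F_I=c_N/\binom{K_1}{N}$. Then
$$
e^{-\ell}\,\mathbb EF_I=e^{-H(\theta)}\sum_{j=0}^{K_1}c_je^{j\theta}. \tag{6}
$$
We choose $c_j\ge0$ from tangents to $H$, in the manner of Erdős and Kővári (1956).

Let $\Delta(\theta,\theta')=H(\theta)-H(\theta')-H'(\theta')(\theta-\theta')$. Let $\theta_0$ be the left end of the image of $I^+$. Choose $\theta_0<\xi_0<\theta_1<\xi_1<\cdots$ with
$$
\Delta(\xi_i,\theta_i)=\Delta(\xi_i,\theta_{i+1})=1,
$$
and stop when some $\theta_i$ passes the right end. Each step has length between $1/K_1$ and $CK_1^{-1/2}$. So the process terminates inside the domain of $H$.

Every $\theta$ in the image has an index $i$ with $\Delta(\theta,\theta_i)\le1$ and $\Delta(\theta,\theta_{i\pm t})\ge t$ for $t\ge1$. The second bound follows from
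$$
\Delta(\theta,\theta'')\ge\Delta(\theta,\theta')+\Delta(\theta',\theta''),
$$
which holds by convexity when $\theta'$ lies between $\theta$ and $\theta''$. The sum of the exponentiated tangents, divided by $e^H$, therefore lies in $[1/e,\ 1+2/(e-1)]$.

Round each slope to the nearest integer, keeping the line's value at its point of tangency. This changes the exponent with index $i\pm t$ by at most $C(t+1)K_1^{-1/2}$. For large $K_1$, we obtain a sum of the form (6) with values in $[0.35,2.3]$.

If $|\ell''|\le\Lambda$, use instead every tangent with integer slope $j$. Give it weight $(2\pi H''(\theta_j))^{-1/2}$, where now $H'(\theta_j)=j$. As a function of real $j$, the gap $\Delta(\theta,\theta_j)$ and its derivative vanish at $j_0=H'(\theta)$, and its second derivative is $1/H''(\theta_j)$. With $p=p_m(z)$,
$$
H''(\theta_j)=K_1p(1-p)\Bigl(1+O\Bigl(\frac{\Lambda+|j-j_0|}{K_1}\Bigr)\Bigr).
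$$
So the terms of (6) approach the values of a Gaussian density of variance $K_1p(1-p)$. They are dominated by $CK_1^{-1/2}e^{-c(j-j_0)^2/K_1}$. Their sum tends to one uniformly as $K_1/\Lambda\to\infty$.

In either case, each value of $N$ has probability at least $c^{K_1}$ at $z=m$. The bound on the mean there gives the pointwise bound on $F_I$. ∎

**Partition.** Fix a small $\eta>0$. At most $e^\Lambda/\eta$ points cut the line into pieces on which $\ell$ has variation at most $\eta$. Take as breakpoints zero and all integers within distance two of these points. This gives $n\le Ce^\Lambda/\eta$ intervals. Each interval $I$ either has unit length, or $\ell$ varies by at most $\eta$ on $I^+$.

We describe intervals $I=[m_1,m_2]$ with $0\le m_1<m_2\le\infty$. The others are handled by replacing $w$ with $-w$. On unit intervals, take $F_I$ from Lemma A.3. On the remaining intervals, take $F_I=e^{\ell(m_1)}$.

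**Gates.** To test which side of a breakpoint $m\ge1$ contains $z$, draw $K$ fresh bits of level $m$ and compare the fraction of disagreements with $p_m(m)$. By (5) and Hoeffding's inequality, the error probability is at most $e^{-cK}$ when $|z-m|\ge\frac12$. For $z>m$ it is also at most $2^Kp_m(z)^{cK}$. Combining these bounds gives error at most $e^{-cK(1+z-m)}$ for $z\ge m+\frac12$.

At the breakpoint zero, take the majority over $K$ hyperplane bits $\operatorname{sgn}(g^\top x)$, with $K$ odd. These disagree with probability $\frac2\pi\arctan e^{-z}$. The error is at most $e^{-cK(1+|z|)}$ for $|z|\ge\frac12$.

Let $T_I$ indicate that the tests report $z>0$, $z>m_1$ and $z<m_2$, using one test for each distinct finite breakpoint. Put $\delta_I(z)=1+(z-m_2)_++(-z)_+$. Three facts follow.

1. If $z\notin I^+$, then $\mathbb ET_I\le e^{-cK\delta_I(z)}$.
2. At most two intervals have $z\in I^+$, and their values $\mathbb ET_I$ sum to a number in $[1-3e^{-cK},1]$. Indeed, at most one breakpoint is closer than $\frac12$ to $z$, and its two neighbors require opposite outcomes of its test.
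3. For all $z$, we have $\ell(m_1)-\ell(z)\le\Lambda\delta_I(z)$. This uses the rise bound on $[0,m_1]$, the oscillation bound $\Lambda$ on $I$, and the slope bound elsewhere.

**Assembly.** Choose $I$ uniformly and set $F=nF_IT_I$, so that $\mathbb EF=\sum_I\mathbb EF_I\,\mathbb ET_I$. Take $K$ to be a sufficiently large multiple of $\Lambda$, depending on $\eta$.

By facts 1 and 3, the intervals with $z\notin I^+$ contribute at most $\eta e^{\ell(z)}$ to $\mathbb EF$ and at most $e^{2\ell(z)}$ to $\mathbb EF^2$. The other intervals have $\delta_I(z)\le\frac32$, so they contribute at most $e^{O(\Lambda)+2\ell(z)}$ to $\mathbb EF^2$.

With $\eta=0.01$, fact 2 shows that $\mathbb EF$ is within a factor $3$ of $e^{\ell(z)}$. If $|\ell''|\le\Lambda$, the choice $\eta=\min(\tau,1)/20$ gives a factor $1+\tau$. The bounds extend to $x^\top w=\pm1$ by continuity. Lemma 3.4, applied conditionally on $I$, multiplies the second moment by at most $2^{K_1+3K}=e^{O(\Lambda)}$. ∎

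### A.5 Proofs of Theorem 4.2 and Corollary 4.4

*Proof of Theorem 4.2.* Necessity follows from Theorem 4.1 and the positivity step of Section A.3, with $A=1$.

For sufficiency, write
$$
\kappa(s)=Q(s)+\sum_{n>n_0}|a_n|\bigl(1+\operatorname{sgn}(a_n)s^n\bigr).
$$
Here $Q$ is a polynomial, and it is positive on $[-1,1]$ once $n_0$ is large. By Bernstein (1915), every polynomial positive on $[-1,1]$ is a nonnegative combination of the products $(1+s)^j(1-s)^{K-j}$, $0\le j\le K$, for some $K\ge1$.

Proposition 3.1 gives each such product a pair with second moment at most $(4\pi)^K$. Applied to the unit vectors $x^{\otimes n}$ and $\pm w^{\otimes n}$, it gives $1\pm s^n$ a pair with second moment at most $4\pi$. The weights of all these terms are summable, so their mixture has a dimension-free second moment. Divide by $\min\kappa^2>0$. ∎

*Proof of Corollary 4.4.* The slope, rise and variation terms are $O(\beta)$, and
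$$
\ell''=(1-s^2)^2\beta^2(\log\sigma)''(\beta s)+O(\beta).
$$
Theorem 4.3 gives both upper bounds.

If $\log\sigma$ is not convex, one of its centered second differences, with step $h$, equals $-2\alpha<0$. Let $4\tau\le\alpha$, and take $\tilde\kappa$ from Theorem 4.1 with $A=1+\tau$. The corresponding second difference of $\log\tilde\kappa$, with step $h/\beta$, is at most $-\alpha$. For large $\beta$, it follows that $-(\log\tilde\kappa)''\ge\alpha\beta^2/h^2$ at some $|s|\le\frac12$. Now apply (3). ∎

## Appendix B: Proofs for Bernstein–Schur Kernels

Let $x,w$ be independent and uniform on the sphere of radius $R$. For a fixed draw of a pair, Hölder's inequality gives
$$
\mathbb E_x[\phi\psi]\le\bigl(\mathbb E_x[\phi^2\psi^2]\bigr)^{1/3}\bigl(\mathbb E_x\phi\;\mathbb E_w\psi\bigr)^{1/3}.
$$
Apply Hölder's inequality again over the draw. For an unbiased pair and a kernel $k$ with constant diagonal on this sphere, we obtain
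$$
\sup_x\mathbb E\hat k(x,x)^2\ge\frac{k(x,x)^3}{\mathbb E\,k(x,w)}. \tag{7}
$$

### B.1 Proof of Theorem 4.5

(a) The upper bound is (2). For the lower bound, $r/(4R^2)$ has the Beta distribution with both parameters $(d-1)/2$. Thus, for $d\ge4$,
$$
\mathbb E\,r^{-1}=\frac{d-2}{2R^2(d-3)}\le R^{-2}.
$$
Concavity of $t\mapsto t/(1+\varepsilon t)$ gives $\mathbb E\,k_b(x,w)\le(R^2+b)^2/(R^2+\varepsilon)$. Substitute this and $k_b(x,x)=(R^2+b)^2/\varepsilon$ into (7).

(b) Put $n=d-3$ and $\alpha^2=(R^2-b)/2$. For unit vectors $u,v\in\mathbb R^n$, define
$$
x(u)=(\sqrt b,\alpha,0,\alpha u),\qquad w(v)=(-\sqrt b,0,\alpha,\alpha v).
$$
Both have norm $R$. Also $x^\top w+b=\alpha^2u^\top v$ and $R^2\le r\le4R^2$. With $\lambda=\alpha^4/(4R^2+\varepsilon)$, the kernel lies between $\lambda(u^\top v)^2$ and $4\lambda(u^\top v)^2$.

Given a pair with mean within a factor $2$ of $k_b$, apply Lemma A.1 to
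$$
\frac{\|g\|^2}{n}\,\phi\bigl(x(g/\|g\|)\bigr),\qquad\frac{\|g'\|^2}{n}\,\psi\bigl(w(g'/\|g'\|)\bigr).
$$
We have $\mathbb E(g^\top g')^2=n^2s^2+n(1+s^2)$ and $\mathbb E\|g\|^8\le105n^4$. Therefore
$$
\tfrac12\lambda(s^2+1/n)\le\kappa(s)\le16\lambda(s^2+1/n),\qquad M(s)\le105\sup\mathbb E\hat k^2.
$$
For $h=128/\sqrt n$, these bounds give $\kappa(h)^2\ge4\kappa(0)\kappa(2h)$. So $-(\log\kappa)''(s)\ge h^{-2}$ at some $s\in(0,2h)$. Once $2h\le\frac12$, inequality (3) yields
$$
105\sup\mathbb E\hat k^2\ge\frac{\lambda^2}{4n^2}\,e^{1/(8h^2)}.
$$
This is the stated bound for large $d$. ∎

### B.2 Proof of Theorem 4.6

(a) As $d\to\infty$, the right side of (7) tends to $1/f(2R^2)$. Cauchy–Schwarz gives $f(2R^2)^2\le f(4R^2)$, which proves the lower bound.

For the upper bound, define $T$ by $e^{4R^2T}=2\Gamma$, and put $\delta=\nu([0,T])$. Since $f(4R^2)\le\delta+e^{-4R^2T}$, we have $\delta\ge1/(2\Gamma)$.

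The FAVOR$^+$ feature $\exp(\omega^\top x-2t\|x\|^2)$, with $\omega\sim\mathcal N(0,2tI)$, gives a pair with mean $e^{-tr}$. Its second moment is $e^{8tx^\top w}$, which is at most $(2\Gamma)^2$ for $t\le T$. This settles the case $\delta=1$.

Otherwise, draw $t_0$ and $t_1$ independently from $\nu$ conditioned on $[0,T]$ and on $(T,\infty)$, respectively. Then
$$
f(r)=\mathbb E\Bigl[e^{-t_0r}\bigl(\delta+(1-\delta)e^{-(t_1-t_0)r}\bigr)\Bigr].
$$
Use FAVOR$^+$ for the first factor. It remains to treat the second, conditionally on $t_0,t_1$.

Let $n$ be the least even integer with $2^n\ge2\Gamma$, and put $K=1024n$. For $i\le K$, draw $\omega_i\sim\mathcal N(0,2(t_1-t_0)I/n)$, a uniform phase $\vartheta_i$, and $u_i,u_i'$ uniform on $[-1,1]$, all independently. Define
$$
a_i(x)=\operatorname{sgn}\bigl(\cos(\omega_i^\top x+\vartheta_i)+u_i\bigr),\qquad a_i'(w)=\operatorname{sgn}\bigl(\cos(\omega_i^\top w+\vartheta_i)+u_i'\bigr).
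$$
The signs $Y_i=a_i(x)a_i'(w)$ are independent, with mean $\frac12e^{-(t_1-t_0)r/n}$. If $e_n$ denotes the elementary symmetric polynomial, then
$$
F=\delta+(1-\delta)\,2^n\,e_n(Y)\Big/\binom Kn
$$
has the required mean.

To see that $F\ge0$, put $S=\sum_iY_i$ and $Q_j=j!\,e_j(Y)$. Since $Y_i^2=1$,
$$
Q_{j+1}=SQ_j-j(K-j+1)Q_{j-1}.
$$
Thus $Q_n$, as a function of $S$, is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and entries at most $\sqrt{nK}$. Its roots are real and have modulus at most $2\sqrt{nK}$. As $n$ is even, $Q_n\ge-(4\sqrt{nK})^n$. Hence
$$
e_n(Y)\Big/\binom Kn\ge-\bigl(8\sqrt{n/K}\bigr)^n=-4^{-n}.
$$
It follows that $0\le\delta-2^{-n}\le F\le2^n$. Lemma 3.4 gives a pair with second moment at most $2^K4^n\le(2\Gamma)^C$.

(b) Suppose $P>0$ on $(-R^2,R^2)$. After factoring out the zeros at the endpoints, Bernstein's theorem writes $P(R^2s)$ as a nonnegative combination of products of $1+s$ and $1-s$. Combine Proposition 3.1, taken with $b=R^2$, with part (a).

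Conversely, suppose such pairs exist. Then $P\ge0$ on $[-R^2,R^2]$. Apply Theorem 4.1, with $M$ constant, to the profile
$$
\kappa(s)=P(R^2s)\,f\bigl(2R^2(1-s)\bigr).
$$
Near an interior zero $s_0$, the slope term in (3) grows like $1/|s-s_0|$. The left side of (3) grows only like $\log(1/|s-s_0|)$. So no such zero exists. ∎
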